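\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\B}{\mathbf{B}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{State Estimation over Worst-Case Channels\\with Memory by Counting Integer Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Saberi, Farokhi and Nair on state estimation over a finite-memory channel with unknown initial state and no feedback. The plant is linear, observable and unstable, its initial state ranges over a ball, and its disturbances are bounded and may vanish. Uniformly bounded estimation errors are achievable if the zero-error capacity of the channel is above the topological entropy of the plant, and are not achievable if it is below. Both halves follow from one count of the integer points in a parallelepiped. Examples show that either outcome can occur when the two quantities are equal. Thus the strict inequality in the original statement of the necessary condition has to be read as a weak one, even with disturbances present.
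\end{abstract}

\section{Introduction}
Whether the state of an unstable linear system can be tracked across a noisy channel with bounded worst-case error is governed by two numbers: the topological entropy $h_{lin}$ of the system and the zero-error capacity $C_0$ of the channel~\cite{shannon}. This was shown for stochastic memoryless channels by Matveev and Savkin~\cite{matveev}, and for non-stochastic ones by Nair~\cite{nair}. Saberi, Farokhi and Nair extended the criterion to channels with finite memory~\cite[Thm.~5]{saberi19}, and later to finite-state channels~\cite[Thm.~2]{saberi22}.

The necessity proofs in \cite{nair,saberi19,saberi22} begin by characterizing $C_0$ through \emph{maximin information}. In \cite{saberi19}, this information is then bounded by means of the real Jordan form, Yamamoto's theorem on singular values, an overlap-isolated family of hypercuboids and a data-processing inequality. Sufficiency is reduced there to the data-rate theorem for disturbed systems~\cite{overview}, which is quoted.

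In this paper, these tools are replaced by a single observation: a large parallelepiped contains about as many integer points as its volume (Lemma~\ref{lem:count}). For necessity, the plant is started so that it lands on a point of a coarse grid at time $t$. The words sent for different grid points are themselves a zero-error code, and the lemma bounds their number from below. For sufficiency, the coder rounds the state to an integer vector and periodically sends the integer difference between this vector and its prediction from the previous one. The lemma bounds the number of possible differences from above. The estimator recovers the rounded states exactly, so there is no quantizer range to update and no error recursion to stabilize. The whole proof of the estimation theorem (Theorem~\ref{thm:main}) is in Appendix~\ref{app:main}, and it uses only volume and basic linear algebra.

The ingredients have precedents. Comparing lattice points with volume goes back to Gauss, and computing the entropy of a linear map from separated sets and volumes to Bowen~\cite{bowen}. That an accurate estimator must convey messages without error is the principle behind the converses in \cite{matveev,nair,saberi19}. The coder is a vector relative of the scalar checkpoint code of Sahai and Mitter~\cite[Prop.~3.1]{sahai}, who build on Berger~\cite{berger}.

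One point in the statement needs care. Theorem~5 of \cite{saberi19} is printed as ``if and only if $C_0>h_{lin}$'', but its necessity proof yields $C_0\geq h_{lin}$, which is also the form stated in \cite{saberi22}. That form is proved here, and Proposition~\ref{prop:equal} shows that the printed claim is false at equality. For completeness, the capacity bounds and estimation conditions of \cite{saberi19} for sliding-window channels are also derived (Theorems~\ref{thm:bounds} and~\ref{thm:window}).

In what follows, $q\geq2$ is the number of channel input symbols and all logarithms have base $q$. The maximum norm and its induced matrix norm are written $\norm{\cdot}$, and $\B_r:=\{x:\norm{x}\leq r\}$. The vector $[x]$ has entries $\lfloor x_i+1/2\rfloor$, so that $\norm{x-[x]}\leq1/2$. The segment $(Y(a),\dots,Y(b))$ of a signal is written $Y(a:b)$.

\section{Worst-Case Channel Models}
It is convenient to describe memory through a state.

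\begin{defi}[Uncertain channel]\label{def:channel}
An \emph{uncertain channel} has an input alphabet of size $q$, an output alphabet and a set of states. To each state and input symbol it assigns a nonempty set of pairs (output symbol, next state), any one of which may occur. The initial state is arbitrary and is known at neither end.
\end{defi}

The input and output at time $t$ are denoted by $S(t)$ and $Q(t)$. A channel has \emph{finite memory} in the sense of \cite{saberi19} if, for some $m$, the range of $Q(t)$ given the past is determined by $S(t-m:t)$ and $Q(t-m:t-1)$. This is the case of Def.~\ref{def:channel} in which the state consists of the last $m$ inputs and outputs. The convention on the initial state is the one used to define $C_0$ in \cite{saberi19}, and it is made explicit in \cite[Sec.~II-B]{saberi22}. The state set need not be finite in anything that follows.

A \emph{zero-error code} of length $t$ is a set $\F$ of input words of length $t$, no two of which can produce the same output word, whatever the initial states. The zero-error capacity is
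\begin{align}
C_0:=\sup_{t\geq1,\ \F}\frac{\log|\F|}{t},\label{c0}
\end{align}
where $\F$ runs over the zero-error codes of length $t$. Since such a code works from every state, $k$ consecutive uses of it form a zero-error code with $|\F|^k$ words. The zero-error feedback capacity $C_{0f}\geq C_0$ is defined in the same way, except that the symbols sent for a message may depend on past outputs.

The two examples studied in \cite{saberi19} are as follows, with $w$ denoting the window length and $0\leq d\leq w$.

\begin{defi}[NSE and NSS channels]
The $(w,d)$ \emph{non-stochastic sliding-window erasure (NSE)} channel may erase up to $d$ of any $w$ consecutive symbols, and delivers the others unchanged. The $(w,d)$ \emph{non-stochastic sliding-window symmetric (NSS)} channel may instead replace them by arbitrary symbols of the input alphabet $\mathbb{Z}_q$.
\end{defi}

The \emph{error pattern} is the sequence of erasure indicators in the first case and $Q-S \bmod q$ in the second. Its last $w$ entries form the state. Let $N_t$ be the number of possible patterns of length $t$. There are $N_{t+w}$ state sequences of length $t+1$, so their growth rate, the \emph{topological entropy} of the channel, is
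\[
h_{ch}=\lim_{t\to\infty}\frac1t\log N_t .
\]

\section{Capacity Bounds using Error Patterns}
The next result contains Theorems 1--4 of \cite{saberi19}. It is needed only in Section~\ref{sec:window}.

\begin{thm}[Sliding-window bounds]\label{thm:bounds}
For a $(w,d)$ NSE channel,
\begin{align}
1-\frac dw-h_{ch}\leq C_0\leq C_{0f}=1-\frac dw .\label{nse}
\end{align}
For a $(w,d)$ NSS channel,
\begin{align}
1-2h_{ch}\leq C_0\leq C_{0f}\leq1-\frac dw,\label{nss}
\end{align}
and $C_{0f}=0$ if $d\geq w/2$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:bounds}.
\end{proof}

\textbf{Remarks:} Since $\log(q-1)<1$, \eqref{nss} implies the bound $C_{0f}\leq1-(d/w)\log(q-1)$ of \cite{saberi19}. An exact formula for $C_{0f}$ under finite-state additive noise is given in \cite{saberi20}.

\section{State Estimation over Channels with Memory}
\subsection{The estimation theorem}
The plant is the linear time-invariant (LTI) system
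\begin{align}
X(t+1)&=AX(t)+V(t)\in\mathbb{R}^n,\label{lti1}\\
Y(t)&=CX(t)+W(t)\in\mathbb{R}^p.\label{lti2}
\end{align}
A \emph{coder} chooses $S(t)$ as a function of $t$ and $Y(0:t)$. An \emph{estimator} chooses $\hat X(t)$ as a function of $t$ and $Q(0:t-1)$, with $\hat X(0)=0$. A quantity is \emph{uniformly bounded} if one bound holds for all times, initial states, disturbances and channel behaviours. The assumptions are those of \cite{saberi19}:
\begin{itemize}
\item[A1:] $(C,A)$ is an observable pair;
\item[A2:] $X(0)$, $V(t)$ and $W(t)$ are uniformly bounded;
\item[A3:] $X(0)$, $V$, $W$ and the channel behaviour are mutually unrelated, i.e.\ their possible values can occur in every combination;
\item[A4:] $V$ and $W$ may vanish identically;
\item[A5:] some eigenvalue of $A$ lies outside the unit circle.
\end{itemize}
With the eigenvalues $\lambda_i$ of $A$ listed by multiplicity, put
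\[
h_{lin}:=\sum_{|\lambda_i|>1}\log|\lambda_i| .
\]

\begin{thm}[Bounded estimation errors]\label{thm:main}
Let the system \eqref{lti1}--\eqref{lti2} satisfy A1--A5, with $X(0)$ ranging over $\B_l$ for some $l>0$. Let its measurements be coded and sent over an uncertain channel (Def.~\ref{def:channel}), for instance one with finite memory. If some coder-estimator keeps $X(t)-\hat X(t)$ uniformly bounded, then
\begin{align}
C_0\geq h_{lin}.\label{nec}
\end{align}
Conversely, such a coder-estimator exists if $C_0>h_{lin}$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\textbf{Remarks:} Necessity uses only that the range of $X(0)$ contains a ball about the origin, and sufficiency only that it is bounded. The choice of norm and of coordinates is therefore immaterial.

\subsection{The case of equality}
The inequality \eqref{nec} cannot be made strict. If $A=2$, $C=1$ and $V=W=0$, it suffices to send the binary digits of $(X(0)+l)/2l$ over an error-free binary channel, for which $C_0=h_{lin}$. One might expect disturbances to rule out such examples. They do for this channel, but not in general.

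\begin{prop}\label{prop:equal}
Consider the scalar system with $A=2$ and $C=1$, under the assumptions of Theorem~\ref{thm:main}.
\begin{itemize}
\item[(i)] There is a channel with $q=8$, memory $m=2$ and $C_0=h_{lin}$ over which uniformly bounded errors are achievable, whatever the bounds in A2.
\item[(ii)] Over the error-free binary channel, which also has $C_0=h_{lin}$, they are not achievable if $V$ can be any sequence with values in $[-\delta,\delta]$, where $\delta>0$.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix~\ref{app:equal}.
\end{proof}

\textbf{Remarks:} Part (ii) is classical; see \cite{overview}. Together, the two parts show that Theorem~\ref{thm:main} says all that a comparison of $C_0$ with $h_{lin}$ can say for finite-memory channels.

\subsection{Sliding-window channels}\label{sec:window}
Theorems 6 and 7 of \cite{saberi19} are contained in the following.

\begin{thm}[Estimation via NSE and NSS channels]\label{thm:window}
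Under the assumptions of Theorem~\ref{thm:main}, uniformly bounded errors are achievable over a $(w,d)$ NSE channel if $h_{lin}+h_{ch}<1-d/w$, and over a $(w,d)$ NSS channel if $h_{lin}+2h_{ch}<1$. They are achievable over neither if $h_{lin}>1-d/w$.
\end{thm}
\begin{proof}
Substitute \eqref{nse} and \eqref{nss} into Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}
Both halves of the zero-error capacity criterion for linear state estimation were obtained by comparing integer points with volume. Channel memory entered only through the fact that a code which works from every state can be reused. When $C_0=h_{lin}$, the outcome was shown to depend on the channel itself. Which channels permit bounded errors in that case is not determined here.

\appendices

\section{Proof of Theorem \ref{thm:bounds} (Sliding-window bounds)}\label{app:bounds}
\emph{1) Upper bounds:} A periodic pattern, of the kind familiar from streaming codes~\cite{leong}, replaces the dynamic programming in \cite{saberi19}. At every time $i\geq0$ with $(i\bmod w)<d$, let the channel erase the symbol (NSE) or output $0$ (NSS). This is admissible, and it fixes at least $td/w$ of the first $t$ outputs. Thus every message, even with feedback, can produce a word in one fixed set of size at most $q^{t(1-d/w)}$. Hence $C_{0f}\leq1-d/w$. For the NSE channel equality holds, since repeating each symbol until it arrives delivers $w-d$ symbols in $w$ uses.

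For an NSS channel with $d\geq w/2$, take any two messages and build an output word recursively. At even times use the symbol that would be sent for the first message, and at odd times the one for the second. Either message can produce this word with at most $\lceil w/2\rceil\leq d$ errors per window, so $C_{0f}=0$.

\emph{2) Lower bounds:} As in \cite{saberi19}, we use Gilbert's greedy argument~\cite{gilbert}. Let $t$ be a multiple of $w$. An input word of length $t$ has at most $N_t$ outputs. An output arises from at most $K$ inputs, where $K=q^{td/w}$ (NSE) or $K=N_t$ (NSS). Repeatedly select a remaining word and discard all words that share an output with it. This gives a zero-error code with at least $q^t/(N_tK)$ words. Take logarithms, divide by $t$ and let $t\to\infty$.\hfill$\square$

\section{Proof of Theorem \ref{thm:main} (Bounded estimation errors)}\label{app:main}
\begin{lem}\label{lem:count}
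Let $G$ be an invertible real $k\times k$ matrix, let $g=\norm{G^{-1}}$, and let $r\geq g/2$. Then
\[
(2r-g)^k|\det G|\leq|\mathbb{Z}^k\cap G\B_r|\leq(2r+g)^k|\det G| .
\]
\end{lem}
\begin{proof}
The set $\{x:[x]\in G\B_r\}$ is a disjoint union of $|\mathbb{Z}^k\cap G\B_r|$ unit cubes. Since $\norm{G^{-1}(x-[x])}\leq g/2$, it contains $G\B_{r-g/2}$ and lies in $G\B_{r+g/2}$. Compare volumes.
\end{proof}

Choose real coordinates in which $A=\diag(A_u,A_s)$, where the $u\times u$ block $A_u$ has the eigenvalues outside the unit circle and $A_s$ has the others, if any. Then $|\det A_u|=q^{h_{lin}}$. Recall that the powers of a matrix tend to zero when all its eigenvalues are strictly inside the unit circle.

\emph{1) Necessity:} Suppose that the error never exceeds $\phi>0$ for initial states in $\B_l$. Put $r=l/(3\phi)$ and fix $t\geq1$. For each $z\in\mathbb{Z}^u\cap A_u^t\B_r$, run the plant without disturbances from $X(0)=(3\phi A_u^{-t}z,0)\in\B_l$, as A3 and A4 allow. It arrives at $X(t)=(3\phi z,0)$.

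These endpoints are at least $3\phi$ apart, so no estimate $\hat X(t)$ serves two of them. Hence the words $S(0:t-1)$ sent in two different runs cannot produce the same output. They are therefore distinct and form a zero-error code. Once $t$ is so large that $\norm{A_u^{-t}}\leq r$, \eqref{c0} and Lemma~\ref{lem:count} give
\[
q^{tC_0}\geq|\mathbb{Z}^u\cap A_u^t\B_r|\geq r^uq^{th_{lin}} .
\]
Taking $t$-th roots and letting $t\to\infty$ yields $C_0\geq h_{lin}$.

\emph{2) Sufficiency:} Let $C_0>h_{lin}$. Put $M=\diag(A_u,\rho I)$, with $\rho>1$ so close to $1$ that $\log|\det M|<C_0$. By \eqref{c0}, some zero-error code $\F$, of length $b$ say, has $|\F|^{1/b}>|\det M|$. The powers of $M^{-1}$ and of $A_s/\rho$ are bounded, and $M^{-t}A^i=M^{-(t-i)}\diag(I,(A_s/\rho)^i)$. So for some constant $c$,
\begin{align}
\norm{M^{-t}A^i}\leq c,\qquad 0\leq i\leq t.\label{power}
\end{align}

Up to uniformly bounded terms, $Y(t-n:t-1)$ is the observability matrix applied to $X(t-n)$, and $X(t)$ is $A^nX(t-n)$. That matrix has a left inverse by A1, so a fixed linear function of $Y(t-n:t-1)$ gives $X(t)$ with uniformly bounded error. The coder rounds this function to $Z(t)\in\mathbb{Z}^n$, and sets $Z(t)=0$ for $t<n$. Then $Z(t)-X(t)$ is uniformly bounded. Hence so is $e(t):=Z(t+1)-AZ(t)$, say by $\beta\geq1$.

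For a period $\tau$ and $k\geq1$, consider the integer vector
\begin{align}
D_k:=Z(k\tau)-[A^\tau Z((k-1)\tau)].\label{diff}
\end{align}
It equals $\sum_{i=0}^{\tau-1}A^ie(k\tau-1-i)$ plus a rounding error of norm at most $1/2$. By \eqref{power}, it therefore lies in the fixed set $\mathbb{Z}^n\cap M^\tau\B_{c\beta(\tau+1)}$. By Lemma~\ref{lem:count}, this set has at most
\[
\big(2c\beta(\tau+1)+c\big)^n|\det M|^\tau
\]
elements. The first factor is polynomial in $\tau$, so we can fix a multiple $\tau$ of $b$ for which the product is at most $|\F|^{\tau/b}$.

The coder sends $D_k$ without error during $k\tau\leq t<(k+1)\tau$, by $\tau/b$ uses of $\F$. Starting from $Z(0)=0$, the estimator solves \eqref{diff} and knows $Z(k\tau)$ exactly at time $(k+1)\tau$. It outputs $\hat X(t)=0$ for $t<\tau$ and, for $k\geq0$,
\[
\hat X(t)=A^{t-k\tau}Z(k\tau),\qquad (k+1)\tau\leq t<(k+2)\tau .
\]
On this interval the error is
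\[
A^{t-k\tau}\big(X(k\tau)-Z(k\tau)\big)+\sum_{j=k\tau}^{t-1}A^{t-1-j}V(j),
\]
which is uniformly bounded because $t-k\tau<2\tau$. For $t<\tau$ the error is bounded by A2.\hfill$\square$

\section{Proof of Proposition \ref{prop:equal} (The case of equality)}\label{app:equal}
\subsection{A channel that permits bounded errors}
Let both alphabets be $\mathbb{Z}_8$, and let the state be the last two inputs. Call step $t$ \emph{regular} if
\[
S(t)-2S(t-1)\in\{-1,0,1\}\pmod 8 .
\]
Call time $t$ \emph{good} if steps $t-1$ and $t$ are both regular. At a good time, $Q(t)$ may be $S(t)$ or $S(t)-1$. At any other time it is arbitrary. This channel has memory $2$.

\emph{1) Estimation:} By A2, we can choose $\Delta$ such that $|Y(1)|<\Delta/2$ and $|Y(t)-2Y(t-1)|<\Delta/2$ always hold for $t\geq1$. The coder sends $Z(t):=[Y(t)/\Delta]$ modulo $8$. Then $Z(1)=0$ and $|Z(t)-2Z(t-1)|<2$, so every time $t\geq2$ is good. At these times $Q(t)$ is the residue of an integer $J(t)\in\{Z(t),Z(t)-1\}$. With $J(1):=0$,
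\[
J(t)-2J(t-1)\in\{-2,-1,\dots,3\},\qquad t\geq2 .
\]
These six values are distinct modulo $8$, so $J(t-1)$ and $Q(t)$ determine $J(t)$. As $|Y(t)-\Delta J(t)|\leq3\Delta/2$, the estimates $\hat X(1)=0$ and $\hat X(t+1)=2\Delta J(t)$, $t\geq1$, have uniformly bounded error. By Theorem~\ref{thm:main}, $C_0\geq h_{lin}=\log2$.

\emph{2) Capacity:} Call an output word \emph{exact} if $Q(t)-2Q(t-1)\in\{0,1\}$ modulo $8$ for all its adjacent entries. We claim that every input word, from any initial state, can produce an exact output.

First choose the outputs on each maximal run of good times, working backwards as one propagates a carry in binary arithmetic. At the last time of the run put $Q(t)=S(t)$. If $t-1$ and $t$ are in the run and $Q(t)\in\{S(t),S(t)-1\}$ has been chosen, then regularity gives
\[
Q(t)-2S(t-1)\in\{-2,-1,0,1\}\pmod 8 .
\]
Put $Q(t-1)=S(t-1)-1$ in the first two cases and $Q(t-1)=S(t-1)$ in the last two. This choice is admissible and exact.

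All other outputs are free. If $t-1$ and $t+1$ are good then so is $t$, so at least three steps lead from the end of one run to the start of the next. Three or more steps of the form $y\mapsto2y$ or $y\mapsto2y+1$ join any two residues modulo $8$, so the gaps can be filled exactly. Every residue has an exact predecessor and successor, so the two ends can be filled too. This proves the claim.

There are $2^{t+2}$ exact words of length $t$, so no zero-error code of length $t$ is larger than this. For $k$ uses of a code $\F$ of length $b$, this reads $|\F|^k\leq2^{kb+2}$. Letting $k\to\infty$ gives $|\F|\leq2^b$. Hence $C_0=\log2$.

\subsection{The error-free binary channel}
Take $W=0$. Let $\mu_t$ be the largest outer Lebesgue measure of the set of values of $X(t)$ consistent with one received word $Q(0:t-1)$, so that $\mu_0=2l$. For such a maximizing word and one of the two values of $Q(t)$, the consistent values of $X(t)$ form a bounded nonempty set $E$ of outer measure at least $\mu_t/2$. Since $Q(0:t)$ does not depend on $V(t)$, every point of $2E+[-\delta,\delta]$ is a consistent value of $X(t+1)$. This set contains $2E$ and an interval of length $\delta$ on each side of it, so $\mu_{t+1}\geq\mu_t+2\delta$. Thus $\mu_t\to\infty$, whereas an error bound $\phi$ would force $\mu_t\leq2\phi$.\hfill$\square$

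\end{document}
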